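# Graded Triangulations Can Be Exponentially More Efficient than Polynomials in Small-Signal $\mathcal L_2$-Gain Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares triangulation-based and polynomial storage functions by the size needed to bound the small-signal $\mathcal L_2$-gain within $\varepsilon$. It considers control-affine systems in which each state is either disturbed additively, or is nonnegative and disturbed in proportion to its size. The disturbance must reach every state, the unforced system must be exponentially stable, and the analysis takes place on a compact, attracting invariant set. For every such system and almost every input amplitude, a quadratic plus a continuous piecewise affine function on an explicit graded triangulation achieves accuracy $\varepsilon$ with polynomially many simplexes in $1/\varepsilon$. The exponent depends on the state dimension, and one semi-definite program finds the function. In contrast, on an open set of three-state systems in this class, which contains quadratic systems, every polynomial storage function of that accuracy has degree at least $e^{c/\varepsilon}$. Triangulations with bounded aspect ratios also need exponentially many simplexes on that set.

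**Highlights**

- Theorem 1 gives a polynomial convergence rate for the class above, at almost every amplitude, with no assumption on the worst-case trajectory.
- Theorems 2 and 3 give an exponential separation from polynomial storage functions that survives perturbation within the class.
- Theorem 4 attains the polynomial rate with a single convex program.

## 1. Introduction

The $\mathcal L_2$-gain of a nonlinear system is usually bounded by finding a storage function that satisfies a Hamilton–Jacobi (HJ) inequality [2]. On a bounded region, two search classes are common. Sum-of-squares methods seek polynomials [3]. Lavaei and Bridgeman [1], building on [4], seek continuous piecewise affine (CPA) functions on a triangulation, and confine the state with a barrier function. They motivate this choice by noting that storage functions need not be polynomial, and they leave the design of triangulations open. Later work made the search convex and added a quadratic term for inputs that act at the origin [5]. Feasibility for sufficiently strictly dissipative systems was established in [6].

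These results do not say whether a triangulation can achieve anything that a polynomial of moderate degree cannot. Qualitative results suggest that the two classes are alike. Storage functions can be smoothed away from the origin at an arbitrarily small cost in gain [7]. Polynomial Lyapunov functions exist for exponentially stable systems on bounded sets [8], and smooth auxiliary functions give sharp bounds on time averages [9].

Quantitative results include upper bounds on the degree needed in optimal control [10], lower bounds on Lyapunov function complexity across families of switched systems [11], and hardness results in growing dimension [12]. To the author's knowledge, none separates the two classes on a fixed system as the accuracy improves.

This paper gives such a separation. The setting is that of population, epidemic and autocatalytic models, where some states cannot leave zero and disturbances perturb their growth rates. Section 3 states the assumptions, of which the most restrictive is that the disturbance reaches every state. The contributions are:

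- Proving that, for $n$ states and almost every amplitude, $O(\varepsilon^{-500n^2})$ simplexes suffice for accuracy $O(\varepsilon)$. The triangulation does not depend on the dynamics.
- Exhibiting an open set of systems in the class, and an interval of amplitudes, on which degree-$d$ polynomials overestimate the gain by at least $c/\log d$.
- Showing that no combination of higher degree and shape-regular refinement avoids exponential cost on that set.
- Formulating a semi-definite program (SDP) whose error terms remain small on very thin simplexes.

Several ingredients are borrowed. Enlarging the input range to close approximate trajectories is standard in the theory of control sets [13]. Mollifying a perturbed value function is Krylov's device [14]. Logarithmic Lyapunov functions are classical in population dynamics [15], as are geometric meshes in finite element analysis [16]. The main new steps are a closing argument that is uniform near the invariant faces (Lemma 4), and a degree bound that places no restriction on the coefficients of the polynomial (Theorem 2).

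## 2. Preliminaries

**Notation.** The Euclidean norm and its induced matrix norm are $|\cdot|$, and $\|\cdot\|$ is the $\mathcal L_2$ norm. The state is
$$x=(z,p)\in\mathcal O=\mathbb R^{n_z}\times\mathbb R_{\ge0}^{n_p},\qquad n=n_z+n_p,$$
where either block may be absent. Let $s=\sum_ip_i$. For $\delta>0$, let
$$D(x)=\operatorname{diag}(I,p),\qquad D_\delta(x)=\operatorname{diag}(I,p+\delta),\qquad \xi^\delta=(z,\log(p+\delta)),$$
with componentwise operations. The gradient with respect to $\xi^\delta$ is $D_\delta\nabla$. Positive constants $C$ and $c$ may change from line to line. They depend on the system and the amplitude, but not on the small parameters $\varepsilon,\eta,\delta,\omega,\vartheta,\theta$.

Consider $\dot x=f(x)+G(x)u$, $y=h(x)$, on a compact set $\mathcal X\subset\mathcal O$ that is positively invariant for measurable inputs with $|u|\le r$. Write
$$\ell_\gamma(x,u)=|h(x)|^2-\gamma|u|^2,\qquad H_\gamma[V]=\nabla V^\intercal(f+Gu)+\ell_\gamma .$$
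As in [1], $\gamma$ bounds the square of the gain.

**Definition 1 (Small-signal gain).** The number $\gamma^*(r)$ is the infimum of those $\gamma\ge0$ for which $\int_0^T\ell_\gamma\,dt$ is bounded above uniformly over $x(0)\in\mathcal X$, $T\ge0$ and $|u|\le r$. The small-signal $\mathcal L_2$-gain is $\sqrt{\gamma^*(r)}$. The number $\gamma^\circ(r)$ is the least $\gamma\ge0$ such that $\oint\ell_\gamma\,dt\le0$ over every periodic trajectory in $\mathcal X$ with $|u|\le r$. □

Both functions are nondecreasing, and $\gamma^\circ\le\gamma^*$.

**Definition 2 (Storage function).** A continuous $V:\mathcal X\to\mathbb R$ is a storage function for $(\gamma,r)$ if
$$V(x(T))-V(x(0))+\int_0^T\ell_\gamma\,dt\le0$$
along all trajectories in $\mathcal X$ with $|u|\le r$. □

A storage function proves $\gamma^*(r)\le\gamma$. If $V$ is continuous and is smooth on each simplex of a triangulation, it suffices that every piece satisfy $H_\gamma[V]\le0$ on its part of $\mathcal X$ for $|u|\le r$. Indeed, at almost every time, the derivative of $V(x(t))$ equals that of one of the pieces containing $x(t)$. Solutions of the HJ inequality without an amplitude bound are a special case.

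**Definition 3 (Graded triangulation).** For $\omega,\vartheta\in(0,1/2)$, take the tensor grid with nodes $\omega\mathbb Z$ in each $z$ coordinate and nodes $\vartheta((1+\omega)^j-1)$, $j\ge0$, in each $p$ coordinate. Split each grid box meeting $\mathcal X$ into the $n!$ simplexes spanned by its monotone edge paths from the lowest to the highest corner. The result is $\mathcal T(\omega,\vartheta)$. □

This triangulation has at most $C(\omega^{-1}\log(1/\vartheta))^n$ simplexes.

**Lemma 1.** *Suppose the first and second derivatives of $\Psi$ with respect to $\xi^\vartheta$ are bounded by $K$ on a grid box. Then its CPA interpolant $W$ satisfies $|D_\vartheta(\nabla W-\nabla\Psi)|\le CK\omega$ on each simplex of the box.*

**Proof.** Each partial derivative of $W$ is a difference quotient along an edge, so it equals that of $\Psi$ at some point of the box. Across the box, each coordinate of $\xi^\vartheta$ changes by at most $\omega$, and each diagonal entry of $D_\vartheta$ changes by a factor of at most $1+\omega$. ∎

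**Lemma 2 (Bounded Real Lemma [17]).** *Let $A_0$ be Hurwitz, and let $\gamma_1$ exceed the squared $\mathcal H_\infty$ norm of $(A_0,B_0,C_0)$. There is $P_1\succeq0$ such that, with $K_1=B_0^\intercal P_1/\gamma_1$, the matrix $A_0+B_0K_1$ is Hurwitz and*
$$2z^\intercal P_1(A_0z+B_0u)+|C_0z|^2-\gamma_1|u|^2=-\gamma_1|u-K_1z|^2\quad\text{for all }z,u.\tag{1}$$

The width of a convex body is the least distance between two parallel hyperplanes enclosing it. Its *aspect ratio* is its diameter divided by its width.

**Lemma 3 (Markov inequality [18]).** *On a convex body of width $w$, a polynomial $q$ of degree at most $d$ satisfies $\max|\nabla q|\le(4d^2/w)\max|q|$.*

## 3. Problem Statement

Consider
$$\dot x=D(x)\,v(x,u),\qquad v(x,u)=g(x)+B(x)u,\qquad y=h(x),\tag{2}$$
so that $f=Dg$ and $G=DB$. Here $g,B,h\in\mathcal C^2(\mathbb R^n)$, $f(0)=0$ and $h(0)=0$. Let $\mathcal X$ be a compact neighborhood of the origin in $\mathcal O$, and let $0<r<r_0$. The following are assumed for some $\varrho>0$.

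- **(A1)** For inputs with $|u|\le r_0$, the set $\mathcal X$ is positively invariant, and every trajectory in $\mathcal O$ that starts within $\varrho$ of $\mathcal X$ eventually enters it.
- **(A2)** The unforced flow satisfies $|\phi_t(x)|\le Ce^{-ct}|x|$ on $\mathcal X$.
- **(A3)** $B(x)$ has rank $n$ whenever $\operatorname{dist}(x,\mathcal X)\le\varrho$.

Assumption (A1) holds when $\mathcal X$ is a sublevel set of a barrier function that decreases at a uniform rate near that level, as in [1]. When $n_z=0$, the system has $G(0)=0$, which is the case treated in [1].

The problem is to determine how large a storage function must be to bound $\gamma^*(r)$ within $\varepsilon$. Three consequences of the assumptions will be used.

*A Lyapunov function.* By (A2), a large multiple $Y$ of $\int_0^T|\phi_t(x)|^2dt$, with $T$ large, is $\mathcal C^2$ near $\mathcal X$. On $\mathcal X$ it satisfies $|x|^2\le Y\le C|x|^2$ and $\dot Y\le-|x|^2+C|u|^2$. In particular, $\gamma^*(r_0)<\infty$.

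Assumption (A2) also makes each growth rate $\dot p_i/p_i$ negative at $(x,u)=(0,0)$. These rates are therefore at most $-c+C(|x|^2+|u|^2)$. After enlarging $Y$, for every $\delta>0$,
$$E_\delta=\log(1+s/\delta)+Y\quad\text{satisfies}\quad\dot E_\delta\le-|x|^2-\frac{c\,s}{s+\delta}+C|u|^2.\tag{3}$$

*The linearization.* The face $p=0$ is invariant. Let $(A_0,B_0,C_0)$ be the linearization of its dynamics at the origin. Then $A_0$ is Hurwitz and $B_0$ has full row rank. By (A3), any small trajectory $(z,u)$ of the linearization is also a trajectory of (2) on this face, for an input
$$u+O\big(|z|(|z|+|u|)\big).\tag{4}$$
Applying this to small sinusoids shows that $\gamma^\circ(r)$ is at least the squared $\mathcal H_\infty$ norm of $(A_0,B_0,C_0)$.

*A local error bound.* Taylor's theorem gives a constant $\beta$ with the following property. For $|x|\le1/\beta$, $|u|\le r_0$, symmetric $P$ and $a\in\mathbb R^{n_p}_{\ge0}$,
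$$\begin{aligned}H_\gamma[z^\intercal Pz+a^\intercal p]\le{}&2z^\intercal P(A_0z+B_0u)+|C_0z|^2-\gamma|u|^2\\&+\beta(1+|P|)\big(|z|^3+|z||u|^2+s\big)+a^\intercal p\,\big(\beta|u|^2-1/\beta\big).\end{aligned}\tag{5}$$

## 4. Main Results

The first lemma bounds the excess output energy along approximate trajectories. Logarithmic coordinates are unbounded, so a long trajectory need not return close to itself in them. However, a state of size $e^{-\lambda}$ stays small for a time of order $\lambda$, and that time can be used to repair a mismatch proportional to $\lambda$. Only logarithmically many depths then need to be distinguished.

**Lemma 4.** *There is $C$ such that the following holds for all small $\eta>0$, all $\gamma\in[\gamma^\circ(r+C\eta),\gamma^*(r_0)]$ and all integers $T\ge2$. Let $x:[0,T]\to\mathcal O$ stay within $\varrho/2$ of $\mathcal X$ and satisfy $\dot x=D(x)(v(x,u)+e)$, with $|u|\le r$ and $|e|\le\eta$. Then*
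$$\int_0^T\ell_\gamma\,dt\le C\eta T+C\big(\eta^{-2}\log(T/\eta)\big)^n.$$

**Proof.** Define the depths $\lambda_i=\log(\bar p/p_i)\in[1,\infty]$, with $\bar p$ a large constant. A coordinate that vanishes does so for all time. For the others, $|\dot\lambda_i|\le M$ for a constant $M\ge1$.

Partition the values of $z$ into cubes of side $\eta$. Partition each depth into the intervals $[(1+\eta^2)^j,(1+\eta^2)^{j+1})$ that meet $[1,MT+\log(1/\eta)]$, and one further class containing all larger depths. This gives $N\le C(\eta^{-2}\log(T/\eta))^n$ cells.

Starting from $t_0=0$, let $t_1$ be the last integer time at which the state lies in the cell of $x(t_0)$. Repeat from $t_1+1$. No cell is used twice. Thus $[0,T]$ consists of at most $N$ unit intervals, together with intervals $[t_0,t_1]$ of length $\tau\ge1$ whose endpoints share a cell. The unit intervals contribute at most $CN$. It remains to bound the integral over each other interval by $C\eta\tau$.

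Modify $x$ on $[t_0,t_1]$ to a closed curve $\tilde x$ as follows.

1. Add $(t-t_0)(z(t_0)-z(t_1))/\tau$ to $z$. This changes $z$ and $\dot z$ by at most $C\eta$.
2. If $\lambda_i\ge\log(1/\eta)$ throughout, replace $p_i$ by zero. This changes $p_i$ by at most $C\eta$, and its equation then holds for any growth rate.
3. Otherwise, put $L=\lambda_i(t_0)$. Then $L\le\log(1/\eta)+M\tau$, and so $|\lambda_i(t_1)-L|\le\eta^2L$. Remove this mismatch at a constant rate during the last $\min\{\tau,\max\{1,L/(4M)\}\}$ time units.

In the third case, the growth rate changes by at most $\eta^2(4M+\log(1/\eta))\le\eta$. During the correction, both the old and the new depth are at least $L/2-M$. Hence $p_i$ changes by at most $\bar p\,e^{M-L/2}\eta^2L\le C\eta$.

It follows that $|\tilde x-x|\le C\eta$ and $\dot{\tilde x}=D(\tilde x)(v(\tilde x,u)+\tilde e)$ with $|\tilde e|\le C\eta$. By (A3), $\tilde e$ can be absorbed into an input $\tilde u$ with $|\tilde u-u|\le C\eta$. So $(\tilde x,\tilde u)$ is a periodic trajectory of amplitude at most $r+C\eta$, and it lies in $\mathcal X$ by (A1). Therefore $\oint\ell_\gamma(\tilde x,\tilde u)\,dt\le0$, which gives $\int_{t_0}^{t_1}\ell_\gamma(x,u)\,dt\le C\eta\tau$. ∎

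The next lemma turns this estimate into a smooth function that satisfies the HJ inequality up to a small constant.

**Lemma 5.** *There is $C$ such that the following holds for all small $\eta>0$, all $\gamma\in[\gamma^\circ(r+C\eta),\gamma^*(r_0)]$ and all $0<\delta\le\exp(-\eta^{-3n-2})$. There is a smooth $V_1$, defined on the points of $\mathcal O$ within $\varrho/8$ of $\mathcal X$, with*
$$H_\gamma[V_1]\le C\eta\qquad\text{for }x\in\mathcal X,\ |u|\le r.\tag{6}$$
*Its first and second derivatives with respect to $\xi^\delta$ are bounded by $K=\eta^{-3n-4}$.*

**Proof.** In the coordinates $\xi=\xi^\delta$, the dynamics are $\dot\xi=F(\xi,u)=D_\delta^{-1}Dv$. Let $\Omega$ be the open set on which $p_i>-\delta/2$ for all $i$ and $\operatorname{dist}(x,\mathcal X)<\varrho/4$. On $\Omega$, the functions $x$, $F$ and $\ell_\gamma$ and their first $\xi$-derivatives are bounded independently of $\delta$. Call a curve in $\Omega$ *admissible* if $\operatorname{ess\,sup}|\dot\xi-F(\xi,u)|<\eta$ for an input with $|u|\le r$.

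Put $T=\lceil\eta^{-3n-1}\rceil$, and take an admissible curve of duration $T$. For each $i$ there are two cases.

- If $p_i\le\delta/\eta$ at some time, then $p_i+\delta\le2\delta e^{CT}/\eta\le\eta$ throughout. Replace this coordinate by zero.
- Otherwise, $\dot p_i/p_i$ differs from the corresponding entry of $v$ by at most $(1+\delta/p_i)\eta\le2\eta$.

The modified curve satisfies the hypotheses of Lemma 4, with a constant multiple of $\eta$ in place of $\eta$. Hence the original curve has $\int_0^T\ell_\gamma\,dt\le C_1\eta T$ for a constant $C_1$.

Let $V_0(\xi)$ be the supremum of $\int(\ell_\gamma-C_1\eta)\,dt$ over admissible curves of any finite duration starting at $\xi$. Splitting curves into blocks of duration $T$ gives $0\le V_0\le CT$. Small translates of an admissible curve are admissible, so $V_0$ is lower semicontinuous and hence measurable. Concatenation gives
$$V_0(\xi(t))-V_0(\xi(0))+\int_0^t\ell_\gamma\,dt\le C_1\eta t\tag{7}$$
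along admissible curves.

Let $V_1$ be the mollification of $V_0$ in $\xi$ at radius $c\eta$. For small $c$, translating a true trajectory in $\mathcal X$ by at most $c\eta$ gives an admissible curve and changes $\ell_\gamma$ by at most $C\eta$. Average (7) over these translates, and differentiate at $t=0$ with a constant input. This proves (6). The first two derivatives of $V_1$ are at most $CT\eta^{-2}\le K$. ∎

The constant in (6) must still be removed, because the HJ inequality has no slack at the origin. The first theorem does this and passes to a triangulation.

**Theorem 1.** *Suppose (2) satisfies (A1)–(A3). For small $\varepsilon>0$, put $\omega=\varepsilon^{250n}$ and $\vartheta=e^{-1/\omega}$, so that $\mathcal T(\omega,\vartheta)$ has at most $C\varepsilon^{-500n^2}$ simplexes. There are a symmetric matrix $P$ and a CPA function $W$ on this triangulation such that $z^\intercal Pz+W$ is a storage function for $(\gamma^\circ(r+\varepsilon)+C\varepsilon,\ r)$.*

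*For almost every $r\in(0,r_0)$, this bound equals $\gamma^*(r)+O(\varepsilon)$. If $n_z=0$, the storage function is CPA.*

**Proof.** Set
$$\gamma=\gamma^\circ(r+\varepsilon),\qquad\eta=\varepsilon^{16},\qquad\delta_1=\varepsilon^{-12}\vartheta,\qquad\delta=K\delta_1/\eta,$$
with $K$ as in Lemma 5. That lemma applies for small $\varepsilon$. Normalize $V_1(0)=0$, and let $V_2=V_1+\varepsilon E_{\delta_1}$. With $\gamma'=\gamma+C\varepsilon$ for a large enough $C$, (3) and (6) give
$$H_{\gamma'}[V_2]\le C\varepsilon^{16}-\varepsilon\Big(|x|^2+\frac{c\,s}{s+\delta_1}\Big).\tag{8}$$
The function $V_2$ will be modified inside $\mathcal R=\{|z|\le\varepsilon^5,\ s\le\delta_1\}$. On this set,
$$|V_1(z,p)-V_1(z,0)|\le Ks/\delta\le\eta.\tag{9}$$

*Step 1: a local storage function.* Apply Lemma 2 with $\gamma_1=\gamma+\varepsilon$. The linearization can be steered from $0$ to $z$ in unit time with $|u|\le C|z|$. So (1) gives $|P_1|\le C\gamma_1$, and thus $|K_1|\le C$.

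Let $A_0^\intercal P_0+P_0A_0=-cI$, with $c$ so small that $P_0\preceq I/2$. Put
$$P=P_1+\varepsilon P_0,\qquad Q=z^\intercal Pz+\frac{\varepsilon s}{2\delta_1}.$$
By (1) and Young's inequality,
$$2z^\intercal P(A_0z+B_0u)+|C_0z|^2\le(\gamma+C\varepsilon)|u|^2-c\varepsilon|z|^2.\tag{10}$$
After enlarging the constant in $\gamma'$, (5) yields
$$H_{\gamma'}[Q]\le-c\varepsilon\big(|z|^2+s/\delta_1\big)\quad\text{on }\mathcal R.\tag{11}$$

*Step 2: comparing the two functions.* On the face $p=0$, the segment between $0$ and a small $z$ can be traversed in either direction in unit time with $|u|\le C|z|$. By (6),
$$|V_1(z,0)|\le C(|z|^2+\eta).\tag{12}$$

A sharper lower bound is also needed. Let $|z|\le\varepsilon^5$, and let $\hat z$ solve the linearized dynamics from $z$ under $\hat u=K_1\hat z$. By (1), $\|C_0\hat z\|^2-\gamma_1\|\hat u\|^2=z^\intercal P_1z\ge0$. Since $\gamma$ bounds the squared $\mathcal H_\infty$ norm,
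$$\sqrt{\gamma_1}\,\|\hat u\|\le\|C_0\hat z\|\le\sqrt\gamma\,\|\hat u\|+C|z|.$$
Hence $\|\hat u\|$, $\|\hat z\|$ and $\sup|\hat z|$ are all at most $C|z|/\varepsilon$. In particular, there is $T'\le\varepsilon^{-4}$ with $|\hat z(T')|^2\le C\varepsilon^2|z|^2$.

By (4), $(\hat z,0)$ is a trajectory of (2), with an input of amplitude below $r$. Along it, $\ell_\gamma\ge|C_0\hat z|^2-\gamma_1|\hat u|^2-C|\hat z|^3$. Integrate (6) over $[0,T']$, and use (1) and (12). This gives
$$V_1(z,0)\ge z^\intercal P_1z-C\big(\varepsilon^2|z|^2+\varepsilon^{-3}|z|^3+\eta\varepsilon^{-4}\big)\ge z^\intercal P_1z-C\varepsilon^{12}.\tag{13}$$

Let $\Delta=V_2-Q$. Since $t\log2\le\log(1+t)\le t$ on $[0,1]$, (9), (12) and (13) show that, on $\mathcal R$,
$$\frac\varepsilon2|z|^2+\frac{\varepsilon s}{6\delta_1}-C\varepsilon^{12}\ \le\ \Delta\ \le\ C|z|^2+\frac{\varepsilon s}{\delta_1}+C\varepsilon^{16}.\tag{14}$$

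*Step 3: joining them.* Let $\mu=\varepsilon^{11}/32$. Choose a smooth $\psi$ with $\psi(t)=2\mu$ for $t\le\mu$, $\psi(t)=t$ for $t\ge3\mu$, $0\le\psi'\le1$ and $|\psi''|\le C/\mu$. Define $V=Q+\psi(\Delta)$ on $\mathcal R$, and $V=V_2$ elsewhere. By (14), $\Delta\ge3\mu$ on the part of $\mathcal R$ where $|z|\ge\varepsilon^5/2$ or $s\ge\delta_1/2$. So $V$ is $\mathcal C^2$.

On $\mathcal R$,
$$H_{\gamma'}[V]=(1-\psi')H_{\gamma'}[Q]+\psi'H_{\gamma'}[V_2].$$
Where $\psi'>0$, (14) forces $|z|^2+\varepsilon s/\delta_1\ge c\mu$. The right side of (8) is then at most $-c\varepsilon^{12}$, as it is outside $\mathcal R$. Also by (14), $V=Q+2\mu$ on the box
$$\mathcal I=\{|z|_\infty\le\varepsilon^6,\ |p|_\infty\le\vartheta\}\cap\mathcal O.$$
With (11), these facts give $H_{\gamma'}[V]\le0$ on $\mathcal I$, and $H_{\gamma'}[V]\le-c\varepsilon^{13}$ on $\mathcal X\setminus\frac12\mathcal I$.

*Step 4: interpolation.* Because $\vartheta\le\delta_1\le\delta$, both $\xi^\delta$ and $E_{\delta_1}$ have bounded first and second derivatives with respect to $\xi^\vartheta$. So does $Q$ on $\mathcal R$. The corresponding derivatives of $V$ are therefore at most $CK^2/\mu\le C\varepsilon^{-96n-139}$.

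Let $W$ interpolate $V-z^\intercal Pz-2\mu$. On simplexes contained in $\mathcal I$, this function is affine, so the interpolation is exact. Every other simplex misses $\frac12\mathcal I$. There, Lemma 1 shows that $H_{\gamma'}$ changes by at most $C\omega\varepsilon^{-96n-139}\le C\varepsilon^{15}$. Hence, for $x\in\mathcal X$ and $|u|\le r$,
$$H_{\gamma'}[z^\intercal Pz+W]\le-c\varepsilon^{13}\quad\text{on simplexes not contained in }\mathcal I.\tag{15}$$
This proves the first claim.

Finally, $\gamma^*(r)\le\gamma'\le\gamma^*(r+\varepsilon)+C\varepsilon$, and the monotone function $\gamma^*$ is differentiable almost everywhere. ∎

The second theorem shows that polynomials cannot match this rate. Consider a resource $z$ and two competing strains $p_1,p_2$:
$$\begin{aligned}\dot z&=-z+u_0,\\ \dot p_i&=p_i\big(4z-i-8(p_1+p_2)+u_i/8\big),\qquad i=1,2,\\ y&=\big(z(4+z-p_1-p_2),\ \Gamma p_1p_2\big),\end{aligned}\tag{16}$$
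with $\mathcal X=[-2,2]\times[0,1]^2$ and $r_0=7/4$.

The second output is active only while the strains coexist. Their ratio changes monotonically, so coexistence is transient and does not affect the gain. To exclude repeated coexistence, however, a storage function must keep track of the ratio even when both strains are exponentially small.

**Theorem 2.** *There are $\Gamma,\nu,c>0$ with the following property. Take any system (2) whose data $(g,B,h)$ are within $\nu$ of those of (16) in $\mathcal C^2([-3,3]\times[0,2]^2)$, and any $r\in[1,3/2]$.*

*(i) Assumptions (A1)–(A3) hold, $\gamma^\circ$ is Lipschitz on $[1,r_0]$, and $\gamma^*(r)=\gamma^\circ(r)$.*

*(ii) Let $V$ be a storage function for $(\gamma^*(r)+\varepsilon,r)$. Suppose $V$ is a polynomial of degree at most $d$ on each of $N$ simplexes that lie in $\mathcal O$, cover $\mathcal X$, and have aspect ratio at most $\chi$. For all sufficiently small $\varepsilon$,*
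$$N\chi d^2\ge e^{c/\varepsilon}.$$

**Proof.** The constant $\Gamma$ is chosen in Step 2, and $\nu$ is chosen afterwards. Terms written $O(\nu)$ may depend on $\Gamma$.

*Step 1: the gain.* Near $\mathcal X$, the quantity $|z|$ decreases at a uniform rate where $|z|\ge2$, and so does $p_i$ where $p_i\ge1$. This gives (A1). The nominal system satisfies (A2), and its function $Y$ remains a strict Lyapunov function for small $\nu$. The matrix $B$ remains invertible, which gives (A3).

On the face $p=0$, write $\dot z=a(z)+b(z)^\intercal u$. The least input holding $z$ fixed is $\bar u(z)=-ab/|b|^2$. The function $-a/|b|$ has derivative $1+O(\nu)$. So, for $r'\in[1,r_0]$, the set $\{|\bar u|\le r'\}$ is an interval whose right endpoint $z^*=r'+O(\nu)$ is Lipschitz in $r'$. All periodic trajectories on the face with amplitude at most $r'$ lie in this interval.

The ratio $R(z)=|h(z,0)|^2/|\bar u(z)|^2$ is $\mathcal C^1$-close to $(4+z)^2$, so it is increasing on $[-2,2]$. Moreover,
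$$|u|^2\ge|\bar u|^2+2\bar u^\intercal(u-\bar u)=|\bar u|^2-2(a/|b|^2)\dot z,$$
and the last term integrates to zero over a period. Thus, on the face,
$$\oint|h(z,0)|^2dt\le R(z^*)\oint|u|^2dt,\tag{17}$$
with equality at the equilibrium $z^*$.

If both strains are present, then
$$\tfrac{d}{dt}\log(p_2/p_1)=-1+(u_2-u_1)/8+O(\nu)<0.$$
So a periodic trajectory contains at most one strain. Suppose it contains exactly one. Then $\dot s\le s(4z-3/4)\le s(16z^2-1/2)$, whence
$$\oint s\,dt\le32\oint z^2s\,dt.\tag{18}$$
Since $p_1p_2=0$ and $s\le1$,
$$|h(z,p)|^2\le|h(z,0)|^2-3z^2s+O(\nu)s.$$
The face dynamics contract at rate at least $1/2$. They therefore have a periodic solution $\tilde z$ for the same input, and $\oint|z-\tilde z|\,dt=O(\nu)\oint s\,dt$. By (18), for small $\nu$,
$$\oint|h(z,p)|^2dt\le\oint|h(\tilde z,0)|^2dt.$$

With (17), this proves $\gamma^\circ(r')=R(z^*)$, which is Lipschitz in $r'$. Letting $\varepsilon\to0$ in Theorem 1 gives $\gamma^*(r)=\gamma^\circ(r)$, proving (i).

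*Step 2: a profitable, almost closed trajectory.* Write $\gamma^*=\gamma^*(r)$ and $J=[3/4,7/8]$. Fix $z_0\in J$ and a small $\theta>0$. We construct a trajectory that starts and ends in $\{z_0\}\times[0,\theta]^2$ and satisfies
$$\int\ell_{\gamma^*}dt\ge1,\qquad\int|u|^2dt\le C\log(1/\theta).\tag{19}$$

Take $z^*$ for the amplitude $r$, and let $u^*=\bar u(z^*)$. At this equilibrium, $\ell_{\gamma^*}=0$. The growth rates of the strains there are $\kappa_i=4r-i+O(\nu)\in[1.9,5.1]$.

Let $T=\log(1/\theta)$. Start from $z(0)=z_0$ and $p_i(0)=e^{-25-\kappa_iT}\le\theta$, and apply $u^*$ on $[0,T]$. As long as $\int_0^ts\le1$, contraction gives $\int_0^t|z-z^*|\le3$. The growth rates differ from $\kappa_i$ by at most $5|z-z^*|+9s$, so
$$\big|\log p_i(t)+25-\kappa_i(t-T)\big|\le24.$$
This implies $\int_0^ts\le2e^{-1}/1.9<1$. By continuity, the estimates hold on all of $[0,T]$. In particular, $p_i\ge e^{-55}$ on $[T-1,T]$.

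If $\nu\Gamma\le1$, then along this trajectory
$$\ell_{\gamma^*}\ge\Gamma^2p_1^2p_2^2-C(|z-z^*|+s),$$
with $C$ independent of $\Gamma$. The first phase therefore contributes at least $\Gamma^2e^{-220}-C$.

Next, apply $u=0$ until $|x|\le c\theta$. This uses no energy, and $\ell_{\gamma^*}\ge0$. Finally, apply $u=(1,0,0)$ until $z=z_0$. This takes at most three time units, multiplies $p$ by a bounded factor, and contributes at least $-C$, again independently of $\Gamma$. A large $\Gamma$ gives (19).

*Step 3: every accurate storage function is steep.* Unforced trajectories show that $V\ge V(0)$, so normalize $V(0)=0$. Let $\mathcal B=J\times[0,1/32]^2$ and $S=\max_{\mathcal B}V$. Let $m(z_0)$ be the oscillation of $V$ on $\{z_0\}\times[0,\theta]^2$. By (19),
$$m(z_0)\ge1-C\varepsilon\log(1/\theta).$$
Choose $\theta=e^{-c_1/\varepsilon}$, with $c_1$ so small that $m(z_0)\ge1/2$ for every $z_0\in J$.

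It remains to compare $m(z_0)$ with $S$. In $\mathcal B$, an input $(u_0,0,0)$ with $|u_0|\le1$ can impose any velocity $|\dot z|\le1/16$. Both growth rates are then at least $1/4$. From any point of $\mathcal B$, run time backward, moving $z$ to $z_0$ and then holding it. The state stays in $\mathcal B$ and reaches $\{z_0\}\times[0,\theta]^2$ within time $C\log(1/\theta)$. Also, $V(z_0,0)\le C$, because $(z_0,0)$ is reachable from the origin in bounded time. The dissipation inequality now gives
$$S\le m(z_0)+C\log(1/\theta)\le m(z_0)+C/\varepsilon.$$
Since $m(z_0)\ge1/2$,
$$m(z_0)\ge c\,\varepsilon S>0\qquad\text{for every }z_0\in J.\tag{20}$$

*Step 4: counting.* Let $z_0$ lie in the middle third of $J$. By (20), some simplex $\sigma$ contains a point $x\in\{z_0\}\times[0,\theta]^2$ at which its polynomial has gradient at least $c\varepsilon S/\theta$. Shrink $\sigma$ about $x$ to diameter $\min\{\operatorname{diam}\sigma,1/64\}$. The resulting simplex lies in $\mathcal B$, where $0\le V\le S$. Lemma 3 gives
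$$\min\{\operatorname{diam}\sigma,1/64\}\le C\chi d^2\theta/\varepsilon .$$
Either the right side is at least $1/64$, or simplexes of at most that diameter meet every slice in the middle third of $J$. In both cases $N\chi d^2\ge c\varepsilon/\theta$, which proves (ii). ∎

Together, the two theorems give the separation.

**Theorem 3.** *For every system and amplitude in Theorem 2, the following hold as $\varepsilon\to0$, for storage functions that certify $\gamma^*(r)+\varepsilon$.*

1. *A polynomial must have degree at least $e^{c/\varepsilon}$.*
2. *A quadratic plus a CPA function, on triangulations with bounded aspect ratios, needs at least $e^{c/\varepsilon}$ simplexes.*
3. *A quadratic plus a CPA function, on a graded triangulation, needs only polynomially many simplexes in $1/\varepsilon$.*

**Proof.** For the first claim, split $\mathcal X$ into six simplexes and apply Theorem 2(ii). For the second, apply it with $d=2$. The third follows from Theorem 1 and the Lipschitz continuity in Theorem 2(i). ∎

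The first claim concerns the existence of the polynomial. It therefore applies to every sum-of-squares formulation with a polynomial storage function, whatever multipliers or coefficient sizes are allowed.

## 5. Efficient Algorithms

### 5.1. An SDP for Theorem 1

The error terms in [1] multiply a bound on the whole gradient by the squared diameter of a simplex. On a thin simplex, this product can be exponentially large even when the true error is small. The conditions below scale each coordinate separately.

Take $\omega$, $\vartheta$ and $\mathcal I$ from Theorem 1 and its proof. For each simplex $\sigma_i$ that meets $\mathcal X$ and is not contained in $\mathcal I$, choose $x_i\in\sigma_i\cap\mathcal X$. Let $\nabla W_i$ be the gradient of $W$ on $\sigma_i$, and let $q_i$ be the gradient at $x_i$ of the corresponding piece of $V=z^\intercal Pz+W$. Both are linear in $P$ and the vertex values of $W$.

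Across $\sigma_i$, each component of $Dv$ varies by at most $C\omega$ times the corresponding entry of $D_\vartheta(x_i)$. So $\beta$ in (5) can be enlarged, using only bounds on the data and their derivatives, so that for $x\in\sigma_i$ and $|u|\le r$,
$$\big|H_\gamma[V](x,u)-H_\gamma[V](x_i,u)\big|\le\beta\omega\big(1+|P|+|D_\vartheta(x_i)\nabla W_i|\big).\tag{21}$$

**Theorem 4.** *Suppose (A1)–(A3) hold. Minimize $\gamma$ over $P$, $W$, $a$, $b$, $\pi$, $l_i$ and $\tau_i\ge0$, subject to $W=a^\intercal p$ at the vertices in $\mathcal I$ and*
$$|P|\le\pi,\qquad a_j\ge\beta^2(1+\pi),\qquad b\ge\beta(1+\pi)\sqrt n\,\varepsilon^6+\beta\vartheta\textstyle\sum_ja_j,\tag{22a}$$
$$\begin{bmatrix}A_0^\intercal P+PA_0+C_0^\intercal C_0+bI&PB_0\\B_0^\intercal P&-(\gamma-b)I\end{bmatrix}\preceq0,\tag{22b}$$
$$|D_\vartheta(x_i)\nabla W_i|\le l_i,\tag{22c}$$
$$\begin{bmatrix}q_i^\intercal f(x_i)+|h(x_i)|^2+\tau_ir^2+\beta\omega(1+\pi+l_i)&\frac12q_i^\intercal G(x_i)\\\frac12G(x_i)^\intercal q_i&-(\gamma+\tau_i)I\end{bmatrix}\preceq0.\tag{22d}$$
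*This SDP has size $O(\varepsilon^{-500n^2})$. For small $\varepsilon$, every feasible point gives a storage function for $(\gamma,r)$, and the optimal value $\gamma_\varepsilon$ satisfies*
$$\gamma^*(r)\le\gamma_\varepsilon\le\gamma^\circ(r+\varepsilon)+C\varepsilon .$$

**Proof.** On simplexes contained in $\mathcal I$, (22a) and (22b) make the right side of (5) nonpositive. On the other simplexes, multiply (22d) on both sides by $(1,u)$ with $|u|\le r$. This gives $H_\gamma[V](x_i,u)\le-\beta\omega(1+\pi+l_i)$. Then (21) gives $H_\gamma[V]\le0$ on $\sigma_i$.

For the upper bound, take $P$, $W$ and $\gamma'$ from the proof of Theorem 1, enlarging the constant in $\gamma'$ if necessary. Then $\pi=|P|\le C$ and $a_j=\varepsilon^{13}/(2\vartheta)$. By (10), conditions (22a) and (22b) hold with $b=c\varepsilon$.

Take equality in (22c). The derivative bounds in Step 4 of that proof give $\beta\omega(1+\pi+l_i)\le C\varepsilon^{15}$, which is below the margin in (15). Lagrange duality for a concave quadratic on the ball $|u|\le r$ then supplies $\tau_i$ satisfying (22d). ∎

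### 5.2. Triangulation Refinement

Theorem 2 constrains the adaptive schemes anticipated in [1]. Any scheme that keeps aspect ratios bounded has exponential cost on an open set of systems in the class, however it selects the simplexes to refine. Efficient refinement must allow simplexes to become thin across the invariant faces while remaining long along them.

## 6. Example

The exponent in Theorem 1 has not been optimized. For the nominal system (16) with $r=1$, where $\gamma^*=25$, a direct construction does much better. It also shows that the degree bound in Theorem 3 has the right order.

Let $\delta=e^{-1/\varepsilon}$, and put
$$w=\frac{s}{s+\delta},\qquad\Lambda=\varepsilon\log(1+s/\delta),\qquad\varphi=\frac{\Lambda\,p_2}{s+\delta}.$$
The growth rates $v_1,v_2$ of the strains satisfy $v_2-v_1\le-3/4$, and
$$\frac{d}{dt}\,\frac{p_2}{s+\delta}=\frac{p_2\big(p_1(v_2-v_1)+\delta v_2\big)}{(s+\delta)^2}.$$
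Since $\Lambda\delta/(s+\delta)\le\varepsilon$ and $|\dot\Lambda|\le C\varepsilon w$,
$$\dot\varphi\le-\frac34\,\frac{\Lambda p_1p_2}{(s+\delta)^2}+C\varepsilon w.$$
If $s\ge\sqrt\delta$, then $\Lambda\ge1/2$. Otherwise, $p_1^2p_2^2\le\varepsilon w$. So there is a constant $C_1$ with $C_1\dot\varphi+y_2^2\le C\varepsilon w$.

For the first output, $y_1^2\le25z^2+44(z-1)_+$, and hence
$$\tfrac{d}{dt}\big(25z^2+44(z-1)_+\big)+y_1^2\le25|u|^2.$$
Also, $v_i\le4z-7/8\le-1/2+11z^2$, which gives
$$\tfrac{d}{dt}\big(\Lambda+12\varepsilon z^2\big)\le-\varepsilon(w/2+z^2)+12\varepsilon|u|^2.$$
For a large constant $C_2$, the function
$$V=25z^2+44(z-1)_++C_1\varphi+C_2(\Lambda+12\varepsilon z^2)$$
therefore satisfies $H_{25+C\varepsilon}[V]\le-\varepsilon(w+z^2)$.

**Triangulation.** The function $\Psi=C_1\varphi+C_2\Lambda$ depends only on $p$, and its first two $\xi^\delta$-derivatives are bounded. Interpolate it on the planar triangulation $\mathcal T(c\varepsilon,\delta)$. By Lemma 1 and $p_i/(p_i+\delta)\le w$, this changes $\dot V$ by at most $\varepsilon w$. Only the additional cut $z=1$ is needed. So $O(\varepsilon^{-4})$ simplexes suffice.

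**Polynomial.** The first two ordinary derivatives of $\Psi$ are at most $C\delta^{-2}$. A Bernstein polynomial of degree $e^{C/\varepsilon}$ therefore approximates $\nabla\Psi$ within $c\varepsilon$. Since $s\le3w$, this again changes $\dot V$ by at most $\varepsilon w$.

Replace $44(z-1)_+$ by a primitive of $zq(z)$, where the polynomial $q$ approximates $C(z-1)_+/(\varepsilon z)$ within $c\varepsilon$. The degree of $q$ is polynomial in $1/\varepsilon$. By Young's inequality, the new term has time derivative at most $-44(z-1)_++\varepsilon(z^2+|u|^2)$. The result is a polynomial storage function for $(25+C\varepsilon,1)$.

For this quadratic system, the least polynomial degree achieving accuracy $\varepsilon$ is thus $e^{\Theta(1/\varepsilon)}$, while $O(\varepsilon^{-4})$ simplexes suffice.

## 7. Conclusion

For systems of the form (2) satisfying (A1)–(A3), one SDP on a graded triangulation approaches the small-signal $\mathcal L_2$-gain at a polynomial rate, for almost every amplitude. On an open set of these systems, polynomial storage functions and shape-regular triangulations converge at best logarithmically. This gives a rigorous reason to search over triangulations, and shows that they must be allowed to be anisotropic.

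The openness is relative to the structure (2), which keeps the faces $p_i=0$ invariant. The general exponent is large and grows with the dimension, and no numerical experiments are reported. The best exponent, and the extent to which (A3) can be weakened, remain open.
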